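# One Induction Suffices: A Short Proof of the Depth Bound for Relational Message-Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth theorem of Taha et al. (2025) bounds the sensitivity of a relational message passing network to a distant input, using the distance and the number of connecting walks. Its proof, like that of its predecessor for graphs, expands a matrix power and estimates the resulting binomial sum. We replace this argument with one induction that compares the Jacobian directly to a discounted count of walks. The new proof gives a smaller constant and places no upper limit on the number of layers. We also show that in one degenerate case the published constant must be allowed to depend on the arities of the relations.

## 1 Introduction

Message passing networks move information across one connection per layer, and their outputs can be almost insensitive to distant inputs. This effect is called oversquashing (Alon & Yahav, 2021). Since Topping et al. (2022), it has commonly been measured by the Jacobian of an output feature with respect to an input feature.

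For graphs, Di Giovanni et al. (2023, Theorem 4.1) bounded this Jacobian for nodes at distance $r$ after $r+m$ layers, where $0\le m<r$. Taha et al. (2025, Theorem 3.5) carried the bound over to relational structures, and thereby to simplicial and cellular networks. Both proofs first bound the Jacobian by a matrix power. They then use binomial estimates to turn that power into a count of walks.

In this paper, we put the walk count into the induction hypothesis, so that the second stage disappears. In each layer, a signal either stays where it is or crosses an edge. With a suitable discount per edge, the same count of walks bounds both contributions, and adding them gives the factor $2$ in the theorem.

**Contributions.**

- **Proof**: We derive the depth theorem from the chain rule by a single induction, relying on no earlier result (Lemma 3.2 and Theorem 3.3).
- **Strength**: The bound holds for every $m\geq0$, with a smaller explicit constant (Corollary 3.4).
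- **Scope**: We show that dependence on the arities cannot always be avoided when a tuple repeats an entity (Proposition 3.5).

**Related Work.** Appendix A describes the earlier proofs and credits the ideas we borrow.

Section 2 fixes the model, Section 3 states the results, and Section 4 compares the old and new arguments. The entire proof of the depth bound is in Appendix C.1.

## 2 Relational Message Passing Defines a Directed Graph

The definitions in this section are those of Taha et al. (2025).

### 2.1 Relational Structures and Their Updates

**Definition 2.1 (Relational Message Passing).** Let $\mathcal S$ be a finite set of *entities* carrying $k\ge1$ relations $R_i\subseteq\mathcal S^{n_i}$ of arities $n_i\geq 1$. Each $R_i$ has a *shift operator* $\mathbf A^{R_i}$, a nonnegative function on $\mathcal S^{n_i}$ that vanishes outside $R_i$. Given message functions $\boldsymbol\psi_i^{(t)}$ and update functions $\boldsymbol\phi^{(t)}$, the features $\mathbf h_\sigma^{(t)}\in\mathbb R^{p_t}$ evolve by

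$$
\begin{aligned}
\mathbf h_\sigma^{(t+1)}&=\boldsymbol\phi^{(t)}\big(\mathbf m_{\sigma,1}^{(t)},\dots,\mathbf m_{\sigma,k}^{(t)}\big),\\
\mathbf m_{\sigma,i}^{(t)}&=\sum_{\boldsymbol\xi\in\mathcal S^{n_i-1}}\mathbf A^{R_i}_{\sigma,\boldsymbol\xi}\;\boldsymbol\psi_i^{(t)}\big(\mathbf h_\sigma^{(t)},\mathbf h_{\xi_1}^{(t)},\dots,\mathbf h_{\xi_{n_i-1}}^{(t)}\big).
\end{aligned}\tag{1}
$$

We call $\xi_1,\dots,\xi_{n_i-1}$ the *senders* of the tuple $(\sigma,\boldsymbol\xi)\in R_i$. A structure has *distinct senders* if no tuple lists a sender twice.

Simplicial message passing has distinct senders. Its only tuples with two senders are $(\sigma,\nu,\sigma\cap\nu)$ and $(\sigma,\nu,\sigma\cup\nu)$ for adjacent simplices $\sigma\neq\nu$, and in each the senders differ in dimension.

### 2.2 The Influence Graph

**Definition 2.2 (Influence Graph).** The *aggregated influence matrix* and its largest entry are

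$$
\tilde{\mathbf A}_{\sigma,\nu}=\sum_{i=1}^k\sum_{\boldsymbol\xi\in\mathcal S^{n_i-1}}\mathbf A^{R_i}_{\sigma,\boldsymbol\xi}\cdot\#\{j:\xi_j=\nu\},
\qquad M=\max_{\sigma,\nu}\tilde{\mathbf A}_{\sigma,\nu}.\tag{2}
$$

The *influence graph* $\mathcal G$ has node set $\mathcal S$ and an edge $\nu\to\sigma$ whenever $\tilde{\mathbf A}_{\sigma,\nu}>0$.

The length $|w|$ of a directed walk $w$ is its number of edges, possibly zero. The *distance* from $\tau$ to $\sigma$ is the least length of a walk from $\tau$ to $\sigma$ in $\mathcal G$. We write $\omega_t(\sigma,\tau)$ for the number of such walks of length at most $t$.

**Remark 2.3 (Conventions).** Taha et al. use both "paths" and "walks" for the objects counted by $\omega_t$, and their proof counts walks. Self-avoiding paths are treated in Remark B.2. Their worked example also adds the weights of a unary relation to the diagonal of $\tilde{\mathbf A}$. The results of Section 3 hold under that convention too, with the same proofs.

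## 3 Oversquashing via Discounted Walks

Throughout, $\|\cdot\|_1$ is the induced matrix $1$-norm. Both of our hypotheses follow from Assumptions 1–3 of Taha et al.

**Assumption 1 (Bounded Jacobians).** *Every $\boldsymbol\phi^{(t)}$ and $\boldsymbol\psi_i^{(t)}$ is differentiable. The Jacobian with respect to any one vector argument has norm at most $\alpha_{\max}>0$ for $\boldsymbol\phi^{(t)}$, and at most $\beta_{\max}>0$ for $\boldsymbol\psi_i^{(t)}$.*

**Assumption 2 (Row Sums).** *For all $i$ and $\sigma$, we have $\sum_{\boldsymbol\xi}\mathbf A^{R_i}_{\sigma,\boldsymbol\xi}\le1$.*

Fix an input entity $\tau$, and write

$$
J_t(\sigma)=\left\|\frac{\partial\mathbf h_\sigma^{(t)}}{\partial\mathbf h_\tau^{(0)}}\right\|_1,\qquad
c=\alpha_{\max}\beta_{\max},\qquad K=\max\{k,M\},\qquad q=\frac MK\le1 .
$$

### 3.1 Sensitivity Analysis

We compare $J_t$ with a truncated form of the attenuated walk count of Katz (1953).

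**Definition 3.1 (Discounted Walk Count).** Let

$$
W_t(\sigma)=\sum_w q^{|w|},
$$

where $w$ ranges over the walks in $\mathcal G$ from $\tau$ to $\sigma$ of length at most $t$, and $0^0=1$.

**Lemma 3.2 (Sensitivity Bound by Discounted Walks).** *Under Assumptions 1 and 2, for every $t\ge0$ and $\sigma\in\mathcal S$,*

$$
J_t(\sigma)\le(2cK)^t\,W_t(\sigma).
$$

The proof is in Appendix C.1. In words, each layer multiplies the bound by $2cK$, and each edge crossed multiplies it by $q$.

### 3.2 The Impact of Depth

A walk to an entity at distance $r$ crosses at least $r$ edges. This observation turns the lemma into the depth bound.

**Theorem 3.3 (Depth Bound).** *Suppose Assumptions 1 and 2 hold and the distance from $\tau$ to $\sigma$ in $\mathcal G$ is $r$. Then for every integer $m\ge0$,*

$$
\left\|\frac{\partial\mathbf h_\sigma^{(r+m)}}{\partial\mathbf h_\tau^{(0)}}\right\|_1\le C\,\omega_{r+m}(\sigma,\tau)\,(2\alpha_{\max}\beta_{\max}M)^r,\tag{3}
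$$

*where $C=(2\alpha_{\max}\beta_{\max}K)^m$.*

### 3.3 The Impact of Arity

Theorem 3.5 of Taha et al. asserts (3) for $0\le m<r$, with $C$ determined by $\alpha_{\max}$, $\beta_{\max}$, $k$ and $m$. Their proof invokes $M\le k$ and arrives at $C=(2ck(1+m))^m$. Whenever $M\le k$, Theorem 3.3 gives their assertion with the factor $(1+m)^m$ removed. The next statement says when this happens and what holds otherwise.

**Corollary 3.4 (The Constant).** *In Theorem 3.3, one may take:*

*(a) $C=(2ck)^m$ for every structure with distinct senders, whatever its arities;*

*(b) $C=\big(2c(n_1+\dots+n_k)\big)^m$ for every structure;*

*(c) $C=(2ck)^m$ for every structure, if $\beta_{\max}$ bounds the Jacobian of each term $\boldsymbol\psi_i^{(t)}(\mathbf h_\sigma,\mathbf h_{\xi_1},\dots)$ with respect to each entity's feature $\mathbf h_\nu$, varied in all the arguments it occupies at once.*

Part (c) covers the other possible reading of the Jacobian hypothesis of Taha et al. One case remains: senders repeat, arities are unbounded, and Jacobians are bounded only one argument at a time. In that case the published assertion about $C$ is false.

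**Proposition 3.5 (Repeated Senders).** *For every $N\ge1$, there is a model satisfying Assumptions 1 and 2, with all row sums equal to $1$, $\alpha_{\max}=\beta_{\max}=k=m=1$ and $r=2$, in which (3) forces $C\ge N/8$.*

Both statements are proved in Appendix C.2.

> **Takeaway Message.** The depth bound follows from the chain rule and two facts about walks. A walk of length at most $t$ has length at most $t+1$, and so does any extension of it by one edge.

## 4 Discussion and Conclusions

The proof of Taha et al. (Appendices C.1 and C.3 of their paper) has six steps:

1. Bound $J_t$ by induction in terms of $(\gamma\mathbf I+\tilde{\mathbf A})^t$, where $\gamma$ is the largest row sum of $\tilde{\mathbf A}$.
2. Expand this power binomially and discard the terms of order below $r$.
3. Bound each remaining power of $\tilde{\mathbf A}$ by a walk count.
4. Establish $\binom{r+m}{r+j}\le\big(1+\frac m{m+1}\big)^{r-m}(1+m)^m\binom mj$, using $m<r$.
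5. Resum with a second application of the binomial theorem.
6. Regroup the factors, using $M\le k$ and $\gamma\le k$.

Our proof keeps the chain-rule estimate from step 1 and changes the induction hypothesis. Steps 2–6 are then replaced by the inequality $W_t\le\omega_tq^r$.

The new proof also does without $\gamma\le k$, which can fail even for simplicial complexes. With row-normalized operators, an edge of a filled triangle has row sum at least $1+1+2+2=6$, while $k=5$. For bounded arities this affects only the value of $C$. Avoiding $\gamma$ is what makes Corollary 3.4(a) uniform in the arities.

Like the original theorem, ours is an upper bound. It gives decay in $r$ only when $(2cM)^r$ outweighs the growth in the number of walks. Appendix B gives two refinements, neither of which is needed for the main proof.

## References

U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

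C.-F. Chen and A. Lucas. Operator growth bounds from graph theory. *Communications in Mathematical Physics*, 385, 2021. arXiv:1905.03682.

F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò, and M. Bronstein. On over-squashing in message passing neural networks: The impact of width, depth, and topology. *ICML*, 2023. arXiv:2302.02941.

L. Giusti. Topological neural networks: Mitigating the bottlenecks of graph neural networks via higher-order interactions. arXiv:2402.06908, 2024.

L. Katz. A new status index derived from sociometric analysis. *Psychometrika*, 18(1):39–43, 1953.

G. F. Lawler. A self-avoiding random walk. *Duke Mathematical Journal*, 47:655–693, 1980.

E. H. Lieb and D. W. Robinson. The finite group velocity of quantum spin systems. *Communications in Mathematical Physics*, 28:251–257, 1972.

D. Taha, J. Chapman, M. Eidi, K. Devriendt, and G. Montúfar. Demystifying topological message-passing with relational structures: A case study on oversquashing in simplicial message-passing. *ICLR*, 2025. arXiv:2506.06582.

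J. Topping, F. Di Giovanni, B. P. Chamberlain, X. Dong, and M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022. arXiv:2111.14522.

K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi, and S. Jegelka. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.

## Appendix A Related Work

**Depth Bounds.** Topping et al. (2022, Lemma 1) bound the Jacobian when the number of layers equals the distance. Di Giovanni et al. (2023, Theorem 4.1) allow extra layers and introduce the form of the bound (3). Their argument also appears in Giusti (2024). The closest work to ours is Taha et al. (2025), to whom the relational model, the influence graph and the relational theorem are due. The chain-rule estimate that opens our induction step is also theirs, and we rederive it below. We know of no earlier proof of the depth bound that avoids the binomial expansion.

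**Discounted Walks and Propagation Bounds.** Counting walks with a fixed attenuation per edge goes back to Katz (1953). Accepting exponential growth in time in exchange for exponential decay in distance is the pattern of the bounds of Lieb & Robinson (1972). Our contribution is to observe that the truncated Katz count, with discount $M/K$, closes the induction and gives exactly (3).

**Random Walks and Self-Avoiding Paths.** Remark B.2 combines the random-walk view of influence in Xu et al. (2018) with loop erasure (Lawler, 1980). It is a discrete-time analog of the bound by irreducible paths that Chen & Lucas (2021) prove for quantum dynamics.

## Appendix B Additional Remarks

Both remarks assume the setting of Theorem 3.3 and are proved in Appendix C.3.

**Remark B.1 (The Factor 2).** For $\varepsilon>0$ and $\lambda=\max\{M,k/\varepsilon\}$, the same induction gives

$$
J_{r+m}(\sigma)\le\big(c(k+\lambda)\big)^m\,\omega_{r+m}(\sigma,\tau)\,\big((1+\varepsilon)cM\big)^r .
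$$

**Remark B.2 (Self-Avoiding Paths).** Let $\pi_t(\sigma,\tau)$ count the walks from $\tau$ to $\sigma$ of length at most $t$ that repeat no entity, and let $\Gamma=n_1+\dots+n_k$. Then

$$
J_{r+m}(\sigma)\le\binom{r+m}{r}(c\Gamma)^m\,\pi_{r+m}(\sigma,\tau)\,(cM)^r .
$$

Since $\binom{r+m}{r}\le2^{r+m}$, Corollary 3.4(b) remains true with $\pi$ in place of $\omega$.

## Appendix C Proofs

### C.1 Proofs for Sections 3.1 and 3.2

**Proof of Lemma 3.2.** We induct on $t$. At $t=0$, both sides equal $1$ if $\sigma=\tau$ and $0$ otherwise.

For the induction step, differentiate (1):

$$
\begin{aligned}
J_{t+1}(\sigma)
&\le c\sum_{i=1}^k\sum_{\boldsymbol\xi}\mathbf A^{R_i}_{\sigma,\boldsymbol\xi}\Big(J_t(\sigma)+\sum_{j=1}^{n_i-1}J_t(\xi_j)\Big)
&&\text{(chain rule, Assumption 1)}\\
&\le c\Big(k\,J_t(\sigma)+\sum_{\nu}\tilde{\mathbf A}_{\sigma,\nu}\,J_t(\nu)\Big)
&&\text{(Assumption 2, Equation 2)}\\
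&\le cK\Big(J_t(\sigma)+q\sum_{\nu\to\sigma}J_t(\nu)\Big)
&&(k\le K,\ \tilde{\mathbf A}_{\sigma,\nu}\le M=Kq).
\end{aligned}\tag{4}
$$

The walk counts satisfy

$$
W_t(\sigma)\le W_{t+1}(\sigma)
\qquad\text{and}\qquad
q\sum_{\nu\to\sigma}W_t(\nu)\le W_{t+1}(\sigma).\tag{5}
$$

The first inequality holds because every walk counted on the left is counted on the right. For the second, append the edge $\nu\to\sigma$ to each walk counted by $W_t(\nu)$. This multiplies its weight by $q$, and the resulting walks are distinct and have length at most $t+1$.

Inserting the induction hypothesis into (4) and applying (5) gives

$$
J_{t+1}(\sigma)\le cK\,(2cK)^t\big(W_{t+1}(\sigma)+W_{t+1}(\sigma)\big)=(2cK)^{t+1}\,W_{t+1}(\sigma).\qquad\blacksquare
$$

**Proof of Theorem 3.3.** Every walk from $\tau$ to $\sigma$ has length at least $r$, and $q\le1$. Hence $W_{r+m}(\sigma)\le\omega_{r+m}(\sigma,\tau)\,q^r$. By Lemma 3.2 and $Kq=M$,

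$$
J_{r+m}(\sigma)\le(2cK)^{r+m}\,\omega_{r+m}(\sigma,\tau)\,q^r=(2cK)^m\,\omega_{r+m}(\sigma,\tau)\,(2cM)^r.\qquad\blacksquare
$$

### C.2 Proofs for Section 3.3

**Proof of Corollary 3.4.**

(a) Each multiplicity $\#\{j:\xi_j=\nu\}$ in (2) is at most $1$. Assumption 2 then gives $M\le k$, so $K=k$.

(b) The multiplicities for $R_i$ are at most $n_i$, so $M\le\sum_in_i$. Also $k\le\sum_in_i$, so $K\le\sum_i n_i$.

(c) Under this hypothesis, the first line of (4) needs each distinct sender only once. The weight of a sender $\nu$ in the second line is then at most $\min\{k,\tilde{\mathbf A}_{\sigma,\nu}\}$. Appendix C.1 therefore applies with $K=k$ and $q=\min\{k,M\}/k$, and we finish using $Kq\le M$. $\blacksquare$

**Proof of Proposition 3.5.** Take three entities $\tau,\nu,\sigma$ with scalar features. Take one relation of arity $N+1$, consisting of the tuples

$$
(\tau,\tau,\dots,\tau),\qquad(\nu,\tau,\dots,\tau),\qquad(\sigma,\nu,\dots,\nu),
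$$

each of weight $1$. In every layer, let $\boldsymbol\phi$ be the identity and let $\boldsymbol\psi(x_0,\dots,x_N)=x_1+\dots+x_N$. Then $\alpha_{\max}=\beta_{\max}=1$.

The edges of $\mathcal G$ are $\tau\to\tau$, $\tau\to\nu$ and $\nu\to\sigma$, and the corresponding entries of $\tilde{\mathbf A}$ all equal $N$. Thus $M=N$, $r=2$ and $\omega_3(\sigma,\tau)=2$. Since

$$
\mathbf h_\sigma^{(3)}=N\mathbf h_\nu^{(2)}=N^2\mathbf h_\tau^{(1)}=N^3\mathbf h_\tau^{(0)},
$$

inequality (3) with $m=1$ reads $N^3\le8CN^2$. $\blacksquare$

### C.3 Proofs for Appendix B

**Proof of Remark B.1.** Define $W_t$ with the discount $q=M/\lambda\le1$. The second line of (4) is at most

$$
c\Big(kJ_t(\sigma)+\lambda q\sum_{\nu\to\sigma}J_t(\nu)\Big).
$$

By (5) and induction, $J_t\le(c(k+\lambda))^tW_t$. Now use $W_{r+m}(\sigma)\le\omega_{r+m}(\sigma,\tau)q^r$ and $(k+\lambda)q\le(1+\varepsilon)M$. $\blacksquare$

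**Proof of Remark B.2.** By (2) and Assumption 2, each row of $\tilde{\mathbf A}$ sums to at most $\sum_i(n_i-1)=\Gamma-k$. So $\mathbf P=(k\mathbf I+\tilde{\mathbf A})/\Gamma$ is the transition matrix of a possibly killed Markov chain $(X_s)$, which we start at $\sigma$. Put $t=r+m$. Iterating the second line of (4) gives

$$
J_t(\sigma)\le(c\Gamma)^t\Pr[X_t=\tau].
$$

If $X_t=\tau$, erasing the loops of the trajectory leaves the reversal of a path counted by $\pi_t(\sigma,\tau)$. This reversal has at least $r$ steps, and the chain makes the first $r$ of them, in order, at some $r$ of the $t$ available times.

Fix the path and the times. Each prescribed step joins two different entities, so its conditional probability given the past is at most $M/\Gamma$. A union bound over paths and times gives

$$
\Pr[X_t=\tau]\le\pi_t(\sigma,\tau)\binom tr\Big(\frac M\Gamma\Big)^r .
$$

Multiplying by $(c\Gamma)^t$ proves the claim. $\blacksquare$
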